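# HOW MUCH IS LOST BY USING INDEPENDENT MATCHED PAIRS?

Claude

*Autonomous unpublished manuscript*

Estimates of conditional treatment effects can be evaluated and combined through outcome differences within treated–control pairs. Disjoint pairs give independent differences, but they are often thought to waste information. This article bounds what can be gained by abandoning them. We condition on an arbitrary design of $n$ units in $[0,1]^p$ and assume Gaussian errors with known constant variance. When the regression functions are Hölder of order $\beta\le1$, the differences within greedily chosen disjoint pairs suffice to generate a complete sample with exactly the same treatment effect function. The error variance is multiplied by any fixed $\kappa>2$. For fixed $p$, the Hölder constant is multiplied by a factor of order $\min\{\log n,1/(1-\beta)\}$. In the worst case over designs and loss functions, no nonrandom choice of disjoint pairs improves this order or the threshold 2. For combining $J$ estimates under squared error, using all the outcomes improves the minimax remainder by at most a factor of order $\log J$, and by at most a constant for fixed $p$ and $\beta<1$. For $1<\beta\le2$ and $p>2\beta$, we construct designs on which every nonrandom choice of disjoint pairs loses a power of $n$.

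## 1. INTRODUCTION

Decisions about who should receive a drug, an advertisement, or job training depend on how the effect of the treatment varies with covariates. Competing estimates of this effect are hard to score, because no unit is seen under both treatments. A common remedy is to pair each treated unit with a similar control and use the difference in their outcomes as a noisy measurement of the effect.

Rolling, Yang, and Velez (2019) build a combination method, TEEM, on such differences. Their risk bound is for a version in which the differences are independent. For applications they recommend a second version, which matches every unit to its nearest neighbor with replacement. Their Section 3.2 gives the reason: independent pairs appear too restrictive when the groups are unbalanced or the covariates are numerous. This raises two questions. First, how much better can a method be if it is not confined to independent pairs? Second, which pairs should be used if it is?

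Earlier work answers related questions for particular targets or estimators. With exact matches and a constant effect, Ury (1975) shows that one control per treated unit gives half the efficiency of unlimited controls. Abadie and Imbens (2006) analyze matching with replacement. Sävje (2022) shows that the usual estimator based on matching without replacement is generally inconsistent, and Jin (2026) studies when such matching supports inference without adjustment. For an average effect on an arbitrary fixed design, Armstrong and Kolesár (2021) find the minimax linear estimator under a Lipschitz condition. Gao and Han (2020) show that discarding poor matches yields nearly minimax estimates of the effect function under random designs. Further minimax rates appear in Kennedy, Balakrishnan, Robins, and Wasserman (2024) and Liu and Neykov (2026). Lan and Syrgkanis (2024) obtain the optimal combination rate up to errors in estimated nuisance functions.

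This article compares the two sources of information themselves, in the spirit of Blackwell (1953). We use greedy matching, which repeatedly removes the closest remaining treated–control pair. Theorem 1 converts the resulting differences into an artificial sample of all $n$ outcomes. That sample follows the original model with the original effect function, a larger error variance, and a larger Hölder constant. Any method can be applied to it, so any design-conditional minimax guarantee about the effect passes to independent pairs. No balance or overlap is required. To our knowledge, no earlier result on matching covers every design and every loss in this way.

Theorem 3 is the corresponding lower bound. The variance factor cannot be below 2, and the factor on the Hölder constant must be of order $\min\{\log n,1/(1-\beta)\}$. In particular, a logarithm is unavoidable for Lipschitz functions, even with one covariate. Theorem 4 shows that for $1<\beta\le2$ and $p>2\beta$, reusing units can improve the rate of convergence itself.

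All of these results assume Gaussian errors with known constant variance, and all risks are conditional on the covariates, the treatments, and the matching. Section 2 sets out the comparison. Section 3 gives the construction and applies it to combining estimates. Section 4 contains the lower bounds, and Section 5 concludes. Proofs of the theorems are in the supplement that follows.

## 2. FRAMEWORK

A *design* is a list $(u_i,T_i)_{i=1}^n$, with $u_i\in[0,1]^p$ and $T_i\in\{t,c\}$, in which both treatments occur. The outcomes are

$$Y_i=f_{T_i}(u_i)+\sigma\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

where the $\varepsilon_i$ are independent standard normal variables and $\sigma>0$ is known. Write $f=(f_t,f_c)$, and let $\mu(f)$ be the mean vector of $Y$. The target is $\Delta=\Delta_f=f_t-f_c$. Under unconfoundedness it is the conditional average treatment effect.

Except in Section 4.2, we take $0<\beta\le1$ and measure distances, lengths, and diameters in the metric $d(u,u')=|u-u'|^\beta$, where $|\cdot|$ is the Euclidean norm. Put $d_{ij}=d(u_i,u_j)$. The class $\mathcal F(L)$ consists of all $f$ whose two components are $L$-Lipschitz for $d$.

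A *matching* $M$ is a nonrandom set of disjoint pairs $e=(i,j)$ with $T_i=t$ and $T_j=c$. It may depend on the design in any way. The differences $D_e=Y_i-Y_j$ are independent with variance $2\sigma^2$. Their mean vector is denoted by $\nu(f)$.

A decision problem is specified by a nonnegative loss $\ell(\Delta,a)$, where $a$ is an action. Let

$$R_{\rm all}(\ell;L,\sigma^2)=\inf_{\hat a}\ \sup_{f\in\mathcal F(L)}E_f\,\ell(\Delta_f,\hat a),$$

where $\hat a$ ranges over randomized rules based on $Y$. Define $R_M$ in the same way for rules based on $(D_e)_{e\in M}$. Both kinds of rule know the entire design. Additional assumptions about $\Delta$, such as constancy or extra smoothness, are covered by setting the loss to zero when they fail.

Clearly $R_{\rm all}\le R_M$. For $A,\kappa\ge1$, we call $M$ **$(A,\kappa)$-sufficient** if

$$R_M(\ell;L,\sigma^2)\le R_{\rm all}(\ell;AL,\kappa\sigma^2)\quad\text{for every loss }\ell. \tag{2}$$

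One matching must therefore serve all losses. Our aim is to find how small $A$ and $\kappa$ can be. Throughout,

$$\Gamma=\min\Big\{\log n,\ \frac{p^\beta}{1-\beta}\Big\},$$

with $1/0=\infty$.

## 3. REBUILDING A SAMPLE FROM GREEDY PAIRS

The treatment indicator of a unit is the overall treated fraction plus the successive changes in that fraction along shrinking neighborhoods of the unit. We multiply each change by an estimate of $\Delta$ computed from pairs at the corresponding scale. The sum of squared changes inside any neighborhood is at most the size of its smaller treatment group. This is why disjoint pairs are numerous enough.

The sum we form is a paraproduct in the sense of Bony (1981). We average it over random partitions, a device used for singular integrals by Nazarov, Treil, and Volberg (2003) and for Lipschitz extension by Lee and Naor (2005).

### 3.1. The Algorithm

**Step 0.** Fix an integer $q\ge1$ and put $\kappa=2+2/q$.

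**Step 1.** Pair the closest treated and control units, breaking ties in any fixed way. Remove them, and repeat until one group is exhausted. Call the resulting matching $G$. For every treated $i$ and control $j$,

$$\text{some pair of }G\text{ contains }i\text{ or }j\text{ and has length at most }d_{ij}. \tag{3}$$

Indeed, $(i,j)$ was available when the first of these two units was removed.

**Step 2.** Draw a *hierarchy* $H$. This is a nested sequence of partitions of the units, from the trivial partition at level $0$ to singletons at some level $r$, together with numbers $\delta_k\ge0$. We require that $\delta_{k+1}\le\delta_k/2$ and that cells of level $k$ have diameter at most $\delta_k$. Cells at different levels are regarded as distinct. Lemma 1 specifies the distribution of $H$.

**Step 3.** Let $v_k(i)$ be the level-$k$ cell containing $i$, and let $\pi_k(i)$ be its treated fraction. For each cell $v$ of level $k<r$, put

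$$h_v=\sum_{i\in v}[\pi_{k+1}(i)-\pi_k(i)]^2 .$$

**Step 4.** For such a cell, let $G_v$ consist of the pairs of $G$ whose two members both lie within distance $2^{q+1}\delta_k$ of $v$. Choose weights $w_{v,e}\ge0$, vanishing unless $e\in G_v$, such that

$$\sum_e w_{v,e}=h_v\ \text{ for every }v,\qquad \sum_v w_{v,e}\le1+1/q\ \text{ for every }e. \tag{4}$$

Lemma 3 shows that this is possible. Put $\bar D_v=\sum_e w_{v,e}D_e/h_v$, or $\bar D_v=0$ if $h_v=0$.

**Step 5.** Define a linear map $S_H$ by

$$(S_HD)_i=\sum_{k<r}[\pi_{k+1}(i)-\pi_k(i)]\,\bar D_{v_k(i)} .$$

Let $S$ be its expectation over $H$.

**Step 6.** Return $Y'=SD+\eta$, where $\eta$ is independent of $D$ and has distribution $N(0,\kappa\sigma^2I-2\sigma^2SS^\top)$.

**THEOREM 1.** *There is an absolute constant $C$ such that the following holds with $A=C2^q\Gamma$. For every design and every $0<\beta\le1$, the algorithm is well defined. For every $L$ and $f\in\mathcal F(L)$, there is an $f'\in\mathcal F(AL)$ such that*

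$$\Delta_{f'}=\Delta_f\ \text{ on }[0,1]^p,\qquad Y'\sim N\big(\mu(f'),\kappa\sigma^2I\big).$$

*Consequently $G$ is $(A,2+2/q)$-sufficient.*

The algorithm does not use $L$, and the greedy pairs do not depend on $\beta$. The function $f'$ does depend on the design. For that reason the theorem transfers guarantees that hold conditionally on the design, but it does not in general transfer guarantees that hold only on average over designs.

### 3.2. Combining Estimates

Let $\|\cdot\|_2$ be the $L_2$ norm of a known probability measure $P_U$ on $[0,1]^p$, for example the empirical distribution of the covariates. Let $\Delta_1,\dots,\Delta_J\in L_2(P_U)$ be candidate estimates. They are treated as fixed, as they are after conditioning on a separate training sample. For a leading constant $K\ge1$, the smallest remainder available in an oracle inequality is

$$\Psi_{\rm all}=\sup_{\Delta_1,\dots,\Delta_J}\ \inf_{\hat\Delta}\ \sup_{f\in\mathcal F(L)}\Big\{E_f\|\hat\Delta-\Delta_f\|_2^2-K\min_j\|\Delta_j-\Delta_f\|_2^2\Big\}.$$

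Let $\Psi_G$ be the same quantity for estimators based on the greedy differences. With $\nu$ computed from $G$, define

$$\omega=\sup\{\|\Delta_g\|_2:\ g\in\mathcal F(L),\ |\nu(g)|\le\sigma\}.$$

**THEOREM 2.** *There is an absolute constant $C$ such that, for every design, $0<\beta\le1$, $J\ge2$, and $K\ge1$,*

$$\omega^2/40\ \le\ \Psi_{\rm all}\ \le\ \Psi_G\ \le\ C\min\{\omega^2\log J,\ \Gamma^2\Psi_{\rm all}\}.$$

Thus no method improves the minimax remainder of independent pairs by more than a factor of order $\min\{\log J,\Gamma^2\}$. The bound $\log J$ is free of the dimension and of the imbalance between the groups. Its proof adds property (3) to two known tools: the modulus argument of Donoho (1994) and the $Q$-aggregation of Dai, Rigollet, and Zhang (2012).

### 3.3. Two Other Pairing Rules

The choice of pairs matters. In the following examples, $\beta=1$ and the task is to estimate a constant effect under squared error.

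*Nearest neighbors with replacement.* Let $n=2N+2$. Put $N$ treated units and one control at one point. Put $N$ controls and one treated unit at a second point, at distance $n^{-1/2}$ from the first. The mean of the greedy differences has risk at most $(L^2+4\sigma^2)/n$.

Every nearest-neighbor difference involves the lone control or the lone treated unit, together with another unit at the same point. These differences can all be generated by adding independent noise to two independent $N(\Delta,\sigma^2)$ observations. Any estimator based on them therefore has maximum risk at least $\sigma^2/2$. So the differences used in the recommended version of TEEM can be far less informative than independent ones.

*Minimum total distance* (Rosenbaum, 1989). Let $p\ge3$, $N\ge2$, and $n=2N^p$. Put treated units on the grid $\{0,1/N,\dots,1-1/N\}^p$. Put controls on its translate by $b=1/N-1/n$ along the first axis.

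The total length of a complete matching is at least the sum of its first-coordinate displacements, which is $N^pb$. Equality requires every displacement to point along that axis in the positive direction. This forces each treated unit to be paired with its own translate. The choice $f_c(u)=Lu_1$, $\Delta=Lb$ then gives the same differences in distribution as $f=0$, so the maximum risk is at least $L^2b^2/4\asymp n^{-2/p}$. Greedy matching instead finds $(N-1)N^{p-1}$ pairs of length $1/n$, whose mean difference has risk $O(1/n)$.

## 4. LOWER BOUNDS

### 4.1. Hölder and Lipschitz Regression Functions

The next result applies to every matching, including those that deliberately pair distant units.

**THEOREM 3.** *Fix $p\ge1$ and $L,\sigma>0$, and let $0<\beta\le1$.*

*(a) If $\kappa<2(1-1/n)$, there is a design of size $n$ on which no matching is $(A,\kappa)$-sufficient for any $A$.*

*(b) For every $\kappa\ge1$ there is a $c>0$, depending only on $\kappa$ and $L/\sigma$, with the following property. If*

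$$1\le A\le c\min\{\log n,\ 1/(1-\beta)\},$$

*there is a design of size $n$ on which no matching is $(A,\kappa)$-sufficient. On this design there is a zero–one loss $\ell$ such that*

$$R_{\rm all}(\ell;AL,\kappa\sigma^2)\le0.1\qquad\text{and}\qquad R_M(\ell;L,\sigma^2)\ge0.9$$

*for every matching $M$ that contains all treated–control pairs of length zero. The greedy matching is one of these.*

Theorems 1 and 3 together determine the order of the cost.

**COROLLARY 1.** *Fix $p$, $L$, $\sigma$, and $\kappa>2$. Let $A^*$ be the infimum of those $A\ge1$ for which every design of size $n$ has an $(A,\kappa)$-sufficient matching. Then, uniformly over $n\ge2$ and $0<\beta\le1$,*

$$A^*\asymp\min\{\log n,\ 1/(1-\beta)\}.$$

The design in part (b) has many scales. Successive scales carry exact pairs, controls only, and treated units only. At each scale we change the regression functions in a way that is invisible in the differences from that scale, and the changes in slope cancel over every three scales. To hide the same effect function from an observer of all the outcomes, the slope of the control function would have to drift by a fixed amount in each cycle. The Hölder condition limits this drift.

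### 4.2. Smoother Regression Functions

For $1<\beta\le2$, let $\mathcal F(L)$ instead require each component $g$ of $f$ to satisfy $|\nabla g|\le L$ and $|\nabla g(u)-\nabla g(u')|\le L|u-u'|^{\beta-1}$. In this class, using a unit twice can cancel first-order matching bias.

**THEOREM 4.** *Let $1<\beta\le2$ and $p>2\beta$. For every sufficiently large multiple $n$ of 3, there is a design of size $n$ with the following properties for estimating a constant effect over $\mathcal F(L)$ under squared error.*

*(a) Matching each control to its nearest treated unit, with replacement, and averaging the differences gives risk at most $(L^2+5\sigma^2)/n$.*

*(b) For every matching, every estimator based on its differences has maximum risk at least*

$$cL^2\,n^{-1/\beta-2(\beta-1)/p},$$

*where $c>0$ depends only on $p$. This holds even if $\Delta$ is known to equal one of two specified constants.*

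Since $p>2\beta$, the rate in (b) is slower than $1/n$ by a power of $n$. Hence (2) can hold on these designs only if $A$ or $\kappa$ grows polynomially.

## 5. CONCLUSION

In the Gaussian fixed-design model, the worst-case cost of independent pairs changes at Lipschitz smoothness. For $\beta<1$ and fixed dimension, greedy pairs retain the information about the treatment effect up to constants. At $\beta=1$, the Lipschitz constant must be inflated by a factor of order $\log n$. For $1<\beta\le2$ and $p>2\beta$, the cost is polynomial. The preference of Rolling et al. (2019) for matching with replacement is therefore supported when the regression functions are smoother than Lipschitz. Under a Lipschitz condition alone, it can improve the minimax remainder for combining by at most a factor of order $\log J$.

Several questions are not settled here. The loss in Theorem 3(b) was built for the lower bound, and we do not know whether $\Psi_G/\Psi_{\rm all}$ is bounded when $\beta=1$. The endpoint $\kappa=2$ and the exact dependence on $p$ are also open. Finally, the lower bounds do not cover risks averaged over a random choice of matching.

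## SUPPLEMENT: PROOFS

### S1. Proof of Theorem 1

For distinct units $i,j$, let $\delta(i,j)=\delta_k$, where $k$ is the last level at which they share a cell.

**LEMMA 1.** *There is a random hierarchy with $E\,\delta(i,j)\le C\Gamma d_{ij}$ for all $i\ne j$, where $C$ is absolute.*

**Proof.** It is enough to partition the distinct covariate values. At the first level where they are all separated, set $\delta_k=0$, and then add a level of singletons, also with bound zero.

For any metric on $N\ge2$ points, Fakcharoenphol, Rao, and Talwar (2004) construct random nested partitions whose diameter bounds halve at each level. They prove that the expected bound at the last common level of any two points is at most $C\log N$ times their distance. This gives the factor $\log n$.

For $\beta<1$, let $b=\lceil2^{1/\beta}\rceil$, so that $2\le b^\beta\le4$. At level $k\ge1$ use the cubic grid of side $b^{-k}$, with all grids shifted by one uniform random vector in $[0,1]^p$. Take $\delta_k=(\sqrt p\,b^{-k})^\beta$. Put $y=\sqrt p\,|u_i-u_j|$. A grid of side $s$ separates the two units with probability at most $\min(1,y/s)$. Summing over $s=b^{-1},b^{-2},\dots$ gives

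$$E\,\delta(i,j)\le4p^{\beta/2}\sum_s s^\beta\min(1,y/s)\le4p^{\beta/2}y^\beta\Big(2+\frac{1}{1-2^{-(1-\beta)}}\Big)\le\frac{16p^\beta}{1-\beta}\,d_{ij}.$$

Use whichever construction has the smaller factor. ∎

The next argument follows alternating paths, as in the analysis of greedy matching by Reingold and Tarjan (1981). Say that a pair of $G$ is *near* a pair $(i,j)$ if both of its members are within $2^{q+1}d_{ij}$ of $u_i$.

**LEMMA 2.** *For any matching $M$, at least $\frac q{q+1}|M|$ pairs of $G$ are near some pair of $M$.*

**Proof.** We build a set $F\subseteq G$, starting from the empty set. Consider the multigraph with edge sets $M$ and $F$, in which a pair belonging to both is counted twice. Its nontrivial components are alternating paths and cycles.

Call a component *deficient* if it is a path whose first and last edges belong to $M$. Its *order* is its number of $M$-edges. A deficient component has one more $M$-edge than $F$-edges. Every other component has at least as many $F$-edges as $M$-edges.

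The ends of a deficient path are a treated unit and a control, and neither is covered by $F$. As long as some deficient path has order at most $q$, apply (3) to its ends and add the resulting pair to $F$. This pair is new, and its length is at most the total length of the path.

We claim that a deficient path of order $k$ always has total length at most $2^k-1$ times the length of its longest $M$-edge. This holds initially. A new deficient path arises only when the added pair joins the chosen path, of order $k_1$, to another deficient path, of order $k_2$. The claim is preserved because

$$2(2^{k_1}-1)+(2^{k_2}-1)\le2^{k_1+k_2}-1 .$$

It follows that each added pair is near the longest $M$-edge of the chosen path. When the process stops, every deficient path has order at least $q+1$. There are at most $|M|/(q+1)$ of them, so $|F|\ge|M|-|M|/(q+1)$. ∎

Let $z_i=I(T_i=t)$. For a cell $v$ of level $k<r$, let $z^v$ be the vector equal to $\pi_{k+1}-\pi_k$ on $v$ and to zero elsewhere. It sums to zero and is constant on each child of $v$. Hence the vectors $z^v$ are mutually orthogonal, with $|z^v|^2=h_v$.

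**LEMMA 3.** *Weights satisfying (4) exist.*

**Proof.** By the max-flow min-cut theorem, it suffices to show that every family $\mathcal V$ of cells satisfies

$$\sum_{v\in\mathcal V}h_v\le(1+1/q)\,\Big|\bigcup_{v\in\mathcal V}G_v\Big| . \tag{5}$$

Suppose that $v$ has level $k$ and contains $t_v$ treated units and $c_v$ controls. By orthogonality, the sum of $h$ over $v$ and its descendants is

$$\sum_{i\in v}[z_i-\pi_k(i)]^2=\frac{t_vc_v}{t_v+c_v}\le\min(t_v,c_v).$$

The members of $\mathcal V$ with no proper ancestor in $\mathcal V$ are disjoint. Form a matching $M$ by taking $\min(t_v,c_v)$ pairs inside each of them. The left side of (5) is then at most $|M|$. A pair of $G$ that is near a pair inside $v$ belongs to $G_v$, so Lemma 2 gives (5). ∎

**Proof of Theorem 1.** Orthogonality, Jensen's inequality, and (4) give

$$|S_HD|^2=\sum_vh_v\bar D_v^2\le\sum_{v,e}w_{v,e}D_e^2\le(1+1/q)|D|^2$$

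for every vector $D$. The same bound holds for the average $S$. The covariance matrix in Step 6 is therefore nonnegative definite, and $Y'\sim N(S\nu,\kappa\sigma^2I)$ with $\nu=\nu(f)$.

It remains to identify the mean. Write $\bar\nu_v$ for the value of $\bar D_v$ at $D=\nu$. If $v$ has level $k$, $i\in v$, and $e=(i',j')\in G_v$, then

$$|\nu_e-\Delta(u_i)|\le L(d_{ii'}+d_{ij'})\le2^{q+3}L\delta_k .$$

When $h_v>0$, the same bound holds for $|\bar\nu_v-\Delta(u_i)|$.

Put $x_i^H=(S_H\nu)_i-z_i\Delta(u_i)$. Since $\pi_r(i)=z_i$, for each $k$ we have

$$x_i^H=\sum_{l<k}[\pi_{l+1}(i)-\pi_l(i)]\bar\nu_{v_l(i)}-\pi_k(i)\Delta(u_i)+\sum_{k\le l<r}[\pi_{l+1}(i)-\pi_l(i)]\,[\bar\nu_{v_l(i)}-\Delta(u_i)] .$$

Take $k$ to be the last common level of $i$ and $j$. The first sum and the fraction $\pi_k$ are the same for both units. The last sum has absolute value at most $2^{q+4}L\delta_k$ for each. Thus

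$$|x_i^H-x_j^H|\le2Ld_{ij}+2^{q+5}L\,\delta(i,j).$$

By Lemma 1, the averages $x_i=E\,x_i^H$ satisfy $|x_i-x_j|\le L'd_{ij}$, where $L'=(2+2^{q+5}C\Gamma)L$.

Following McShane (1934), define $f'_c(u)=\min_i\{x_i+L'd(u,u_i)\}$. This function is $L'$-Lipschitz and satisfies $f'_c(u_i)=x_i$. With $f'_t=f'_c+\Delta$, we obtain $f'\in\mathcal F(L'+2L)$ and $\mu(f')=S\nu$. Since $\Gamma\ge\log2$, this gives the stated value of $A$ after enlarging $C$.

Finally, any rule based on all the outcomes can be applied to $Y'$. The risk of the resulting rule at $f$ equals that of the original rule at $f'$ with variance $\kappa\sigma^2$. This proves (2). ∎

### S2. Proof of Theorem 2

The inequality $\Psi_{\rm all}\le\Psi_G$ is immediate. Also $0<\omega<\infty$, because $G$ is nonempty and the domain is bounded.

*The bound involving $\Gamma$.* Apply Theorem 1 with $q=1$, taking $A\ge2$. Displaying the dependence on $L$ and $\sigma^2$,

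$$\Psi_G(L,\sigma^2)\le\Psi_{\rm all}(AL,4\sigma^2)\le\Psi_{\rm all}(AL,A^2\sigma^2)=A^2\Psi_{\rm all}(L,\sigma^2).$$

The second step adds noise. The last rescales the outcomes and the candidates.

*The lower bound.* Choose $g\in\mathcal F(L)$ with $|\nu(g)|\le\sigma$ and $\|\Delta_g\|_2^2\ge0.9\,\omega^2$. Write $\mu=\mu(g)$. Put $\rho_i=|\nu_e(g)|$ if $i$ belongs to $e\in G$, and $\rho_i=0$ if $i$ is unmatched. Then for all $i,j$,

$$|\mu_i-\mu_j|\le\rho_i+\rho_j+2Ld_{ij}. \tag{6}$$

This is clear within a treatment group. For opposite groups, (3) gives one of the two units, say $i$, a partner $j'$ with $d_{ij'}\le d_{ij}$. Then $|\mu_i-\mu_j|\le\rho_i+Ld_{j'j}\le\rho_i+2Ld_{ij}$.

By (6), the $2L$-Lipschitz function $\varphi(u)=\min_j\{\mu_j+\rho_j+2Ld(u,u_j)\}$ satisfies $|\varphi(u_i)-\mu_i|\le\rho_i$. Therefore $g'=(g_t-\varphi,g_c-\varphi)/3$ belongs to $\mathcal F(L)$, has effect $\Delta_g/3$, and satisfies $|\mu(g')|\le\sqrt2\,\sigma/3$.

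Include $\pm\Delta_g/3$ among the candidates. Every test between $g'$ and $-g'$ has average error probability at least $\Phi(-\sqrt2/3)>0.3$, where $\Phi$ is the standard normal distribution function. Hence $\Psi_{\rm all}\ge0.3\|\Delta_g\|_2^2/9\ge\omega^2/40$.

*The bound involving $\log J$.* Let $[g]$ be the larger Lipschitz constant of $g_t$ and $g_c$. By homogeneity, for $\psi\in L_2(P_U)$,

$$|\langle\psi,\Delta_g\rangle|\le\omega\|\psi\|_2\big([g]/L+|\nu(g)|/\sigma\big).$$

Use the Hahn–Banach theorem to extend the functional $(g,\nu(g))\mapsto\langle\psi,\Delta_g\rangle$ to all pairs $(g,y)$ with $y\in\mathbb R^G$, keeping this bound. We obtain a vector $b_\psi$ with

$$|b_\psi|\le\omega\|\psi\|_2/\sigma,\qquad|\langle\psi,\Delta_g\rangle-b_\psi^\top\nu(g)|\le\omega\|\psi\|_2\,[g]/L .$$

Let $\psi$ range over the nonzero differences $\Delta_k-\Delta_j$; if there are none, the bound is trivial. Put

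$$\xi=\max_\psi\frac{|b_\psi^\top D-\langle\psi,\Delta\rangle|}{\|\psi\|_2}.$$

Each ratio is the absolute value of a Gaussian variable with mean in $[-\omega,\omega]$ and variance at most $2\omega^2$. Thus $E\xi^2\le C\omega^2\log J$.

Choose $\tilde\Delta$ in the span of the candidates to minimize the same maximum with $\tilde\Delta$ in place of $\Delta$. The projection of $\Delta$ on that span attains the value $\xi$, so $|\langle\psi,\tilde\Delta-\Delta\rangle|\le2\xi\|\psi\|_2$ for each $\psi$.

Let $\hat\Delta=\sum_kW_k\Delta_k$, where $W$ minimizes

$$\tfrac12\Big\|\sum_kW_k\Delta_k-\tilde\Delta\Big\|_2^2+\tfrac12\sum_kW_k\|\Delta_k-\tilde\Delta\|_2^2$$

over the probability simplex. The first-order condition in the direction of vertex $j$ gives

$$\|\hat\Delta-\tilde\Delta\|_2^2-\|\Delta_j-\tilde\Delta\|_2^2\le-\tfrac12\sum_kW_k\|\Delta_k-\Delta_j\|_2^2 .$$

Replacing $\tilde\Delta$ by $\Delta$ on the left adds $2\langle\hat\Delta-\Delta_j,\tilde\Delta-\Delta\rangle$. Hence

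$$\|\hat\Delta-\Delta\|_2^2-\|\Delta_j-\Delta\|_2^2\le\sum_kW_k\big(4\xi\|\Delta_k-\Delta_j\|_2-\tfrac12\|\Delta_k-\Delta_j\|_2^2\big)\le8\xi^2 .$$

Taking expectations completes the proof. ∎

### S3. Proof of Theorem 3

**Part (a).** This is Ury's comparison. Put one treated unit and $n-1$ controls at one point $u$, and estimate $\Delta(u)$ under squared error. A matching supplies at most one $N(\Delta(u),2\sigma^2)$ observation, whose mean is unrestricted, so $R_M\ge2\sigma^2$. At variance $\kappa\sigma^2$, the difference of group means has risk $\kappa\sigma^2n/(n-1)<2\sigma^2$.

**Part (b).** We first use a design with many coincident units, and then separate them.

*Constants.* Let $m$ be the smallest multiple of 3 with $m\ge48A$, so that $48\le m\le51A$. By taking $c\le1/51$, we ensure that $m(1-\beta)\le1$. In particular, $\beta\ge1/2$. Set

$$\gamma=\frac1{20\sqrt\kappa},\qquad Q=\lceil144/\gamma^2\rceil,\qquad B=C_1^m,\qquad\lambda=\tfrac12LB^{-\beta},$$

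where $C_1$ is a sufficiently large integer depending only on $\kappa$ and $L/\sigma$. For $0\le k<m$, put

$$N_k=NQ^{m-1-k},\qquad\tau_k=\lambda2^{-k}\sqrt{N_k}/\sigma=\tau_0(2\sqrt Q)^{-k}.$$

Here $N$ is the largest integer for which $\tau_0\le m^{-2}$. For large $C_1$ we have $N\ge1$, and hence $\tau_0\ge m^{-2}/2$. Every $1/\tau_k$ is then at most $w=2m^2(2\sqrt Q)^m$. Increase $C_1$ if necessary so that

$$128\,w^2/(B\gamma^2)\le0.05. \tag{7}$$

*Design.* All units lie on the first coordinate axis. Use the coordinate $x=Bu_1\in[0,B]$, and divide $[0,B]$ into $B$ blocks of unit length. A dyadic subinterval of a block has *level* $k$ if its length is $2^{-k}$. A *twin* is a treated unit and a control at the same point.

To each interval of level $k<m$, assign its own $N_k$ objects at each of three sites: its two endpoints and its midpoint. The table gives the type of object and two coefficients used below.

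| $k \bmod 3$ | Object | $\alpha_k^t$ | $\alpha_k^c$ |
|---|---|---|---|
| 0 | twin | $1$ | $1$ |
| 1 | single control | $-1$ | $0$ |
| 2 | single treated unit | $0$ | $-1$ |

The number of units is at most $12BN_0\le48B^3\sigma^2/L^2\le C_2^m$, where $C_2$ depends only on $\kappa$ and $L/\sigma$. For sufficiently small $c$, this is at most $n$. Add controls at $x=0$ to reach exactly $n$ units.

*Regression functions.* In each block choose signs $s_0,\dots,s_{m-1}\in\{-1,1\}$. Let $I_0$ be the block. Let $I_{k+1}$ be the left half of $I_k$ if $s_k=1$, and the right half otherwise. With $\Lambda_I(x)=\inf_{y\notin I}|x-y|$, define on the block

$$F_t=\sum_{k<m}\alpha_k^ts_k\Lambda_{I_k},\qquad F_c=\sum_{k<m}\alpha_k^cs_k\Lambda_{I_k}.$$

The function $s_k\Lambda_{I_k}$ has slope $1$ on $I_{k+1}$ and slope $-1$ on the other half of $I_k$. All partial sums of each coefficient sequence lie in $\{0,1\}$, so all slopes of $F_t$ and $F_c$ are at most 2 in absolute value. Both functions vanish at block endpoints and are bounded by 1. Their increments on $[0,B]$ are therefore at most $2|x-x'|^\beta$. Consequently $f(u)=\lambda(F_t,F_c)(Bu_1)$ belongs to $\mathcal F(L)$.

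For an interval $I$ with endpoints $x_-<x_+$ and midpoint $x_0$, write

$$\partial_IF=\frac{F(x_+)-F(x_-)}{|I|},\qquad\partial_I^2F=\frac{2F(x_0)-F(x_-)-F(x_+)}{|I|}.$$

The second quantity is half the difference between the difference quotients over the left and right halves. Thus, for any $F$,

$$\partial_{I_{k+1}}F=\partial_{I_k}F+s_k\,\partial^2_{I_k}F. \tag{8}$$

For an interval $I$ of level $k$ in the block,

$$\partial_I^2(F_t-F_c)=\begin{cases}(\alpha_k^t-\alpha_k^c)s_k&\text{if }I=I_k,\\0&\text{otherwise.}\end{cases} \tag{9}$$

Taking $k=m-1$ shows that $\Delta$ determines $I_{m-1}$ and $s_{m-1}$, and hence all the signs.

*Loss.* An action assigns a sign $a_I$ to every interval of level less than $m$. The score of a block is

$$Z=\frac1m\sum_{k<m}\frac{s_ka_{I_k}}{\tau_k},$$

so $|Z|\le w$. Let $\bar Z$ be the average score over blocks. The loss is one if $\Delta$ has the form just described and $\bar Z<\gamma/2$. Otherwise it is zero.

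*Risk with all outcomes.* Let $a_I$ be the sign of $2\bar Y_0-\bar Y_--\bar Y_+$. Each average uses the $N_k$ units assigned to the corresponding site of $I$, with only the controls used at twin levels.

Take any $f'\in\mathcal F(AL)$ whose effect has the specified form. Let $F'_t,F'_c$ be its components along the axis, written in the coordinate $x$ and divided by $\lambda$. Their Hölder constants are at most $2A$. Their difference quotients over intervals of level at most $m$ are therefore bounded in absolute value by

$$2A\,2^{m(1-\beta)}\le4A\le m/12 .$$

In a given block, put $\xi_k=\partial^2_{I_k}F'_t$ if $k\equiv2\pmod 3$, and $\xi_k=\partial^2_{I_k}F'_c$ otherwise. Then $|\xi_k|\le m/12$. By (8) and (9),

$$\sum_{k<m}s_k\xi_k=\partial_{I_m}F'_c-\partial_{I_0}F'_c+\frac m3\ \ge\ \frac m6 .$$

At error variance $\kappa\sigma^2$, we have $E\,a_{I_k}=2\Phi(\tau_k\xi_k/\sqrt{6\kappa})-1$. Since $|2\Phi(y)-1-\sqrt{2/\pi}\,y|\le|y|^3$,

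$$EZ\ge\frac1{6\sqrt{3\pi\kappa}}-\frac{\tau_0^2(m/12)^3}{(6\kappa)^{3/2}}\ge\gamma .$$

The block scores are independent. Chebyshev's inequality and (7) give $P(\bar Z<\gamma/2)\le0.05$, uniformly over such $f'$.

*Risk with a matching that contains every twin.* Draw all signs independently and uniformly, and use the resulting $f$. For block $b$, reveal the vector $X_b$ of all twin differences and all outcomes of single units. Also reveal the outcomes of the added controls, which are pure noise. These data determine the differences of the matching, so it suffices to bound the performance of rules that use them.

Compare two sign sequences in a block that agree before index $k$. Their regression functions differ only in the interior of $I_k$. The only site of level at most $k$ in that interior is the level-$k$ site at its midpoint, where all deeper tent functions vanish. At that site the level-$k$ tent enters the observations with coefficient $\alpha_k^t-\alpha_k^c$, $\alpha_k^c$, or $\alpha_k^t$, according to the row of the table. In each case this coefficient is zero.

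Thus the means of $X_b$ differ only at deeper levels, and in at most

$$\sum_{l>k}3\cdot2^{l-k}N_l\le12N_k/Q$$

entries. Each of these means changes by at most $2\lambda2^{-k}$. The entries are independent with variances at least $\sigma^2$, so the total variation distance between the two laws is at most

$$\frac{2\tau_k\sqrt{12/Q}}{\sqrt{2\pi}}\le\frac{3\tau_k}{\sqrt Q}.$$

This bound persists after mixing over the later signs. Conditioning on $s_0,\dots,s_{k-1}$, which fix $I_k$, shows that any rule based on $X_b$ has $E[s_ka_{I_k}]\le3\tau_k/\sqrt Q$. Its expected score is at most $3/\sqrt Q\le\gamma/4$.

Let $V_b$ be the largest posterior expected score of any action in block $b$, given $X_b$. The $V_b$ are independent, $|V_b|\le w$, and $EV_b\le\gamma/4$. Now consider any rule based on all the revealed data. Given those data and the rule's randomization, the block scores are independent with conditional means at most $V_b$. The event $\bar Z\ge\gamma/2$ requires either that the average of the $V_b$ be at least $3\gamma/8$, or that $\bar Z$ exceed its conditional mean by at least $\gamma/8$. Two applications of Chebyshev's inequality give

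$$P(\bar Z\ge\gamma/2)\le128\,w^2/(B\gamma^2)\le0.05 .$$

The Bayes risk, and hence $R_M$, is at least $0.95$.

*Separating the objects.* Move each twin as a whole, and each single unit, along the axis within the cube so that no two objects share a location. If no Euclidean displacement exceeds $\zeta$, the outcome mean vector changes by at most $\sqrt n\,AL\zeta^\beta$, uniformly over $\mathcal F(AL)$. For small $\zeta$, each of the risks above changes by at most $0.05$. The twins are now exactly the pairs of length zero, and $G$ contains them all. This proves the second assertion of part (b).

*All other matchings.* Suppose $M$ omits a twin $(i,j)$ located at $u$. For a small $\theta>0$, choose $f\in\mathcal F(L)$ as follows. Let $f_t(u)=\theta$. If $i$ is matched, let $f_c$ equal $\theta$ at the location of its partner, which differs from $u$. Let each function vanish at every other design point.

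Then $\nu(f)=0$ and $\Delta_f(u)=\theta$. Consider the zero–one loss for deciding between the effects $0$ and $\Delta_f$. We have $R_M\ge1/2$. With all the outcomes, comparing $Y_i-Y_j$ with $\theta/2$ gives error probability $\Phi(-\theta/\sqrt{8\kappa\sigma^2})<1/2$, whatever the control function. So (2) fails for this matching as well. ∎

### S4. Proof of Theorem 4

Let $N=n/3$. Choose centers $z_1,\dots,z_N\in[1/4,3/4]^p$ at mutual Euclidean distance at least $2H$, where $H=c_pN^{-1/p}\le1$. Put $h=n^{-1/(2\beta)}$. Since $p>2\beta$, we have $h\log n/H\to0$. Triple $k$ consists of a treated unit at $z_k$ and controls at $z_k\pm he_1$, where $e_1$ is the first coordinate vector.

**Part (a).** For large $n$, each control is matched to the center of its own triple. The linear terms cancel within each triple, so the bias is at most $Lh^\beta=Ln^{-1/2}$. The variance is $3\sigma^2/(2N)\le5\sigma^2/n$.

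**Part (b).** Fix a matching, and let $\theta=c_0LhH^{\beta-1}$ for a small constant $c_0$ depending only on $p$. We construct $f\in\mathcal F(L)$ with $\Delta_f\equiv\theta$ and $\nu(f)=0$. The construction uses the heavy–light decomposition of Sleator and Tarjan (1983).

Draw an arrow $k\to k'$ when the treated unit of triple $k$ is matched to a control of triple $k'$. Loops are allowed. Each vertex has at most one outgoing arrow and at most two incoming arrows. Let $w(k)$ count the vertices from which $k$ can be reached, including $k$. When two arrows enter a vertex, call *light* the one whose tail has the smaller value of $w$, breaking ties arbitrarily. All other arrows are *heavy*.

An arrow $k\to k'$ on a cycle is heavy. Indeed, the tail $k''$ of another arrow into $k'$ is off the cycle. Every vertex that reaches $k''$ also reaches $k$, while $k$ does not reach $k''$, so $w(k)>w(k'')$.

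If a light arrow $k\to k'$ ends at a vertex that is not on a cycle, the sets of vertices reaching the two tails are disjoint. Hence $w(k')\ge2w(k)$. Since $w$ never decreases along arrows, and a path enters a cycle at most once, the number $r_k$ of light arrows on the forward path from $k$ is at most $1+\log_2N$. Put $x_k=-2\theta r_k$.

Let $\chi$ be a fixed smooth function that equals one on the ball of radius $1/2$ and vanishes outside the unit ball. Define

$$f_c(u)=\sum_k\chi\Big(\frac{u-z_k}H\Big)\Big[x_k+s_k\theta\,\frac{(u-z_k)_1}h\Big],\qquad f_t=f_c+\theta .$$

The controls of triple $k$ have means $x_k\pm\theta$. Choose $s_k\in\{-1,1\}$ so that the control used by the heavy incoming arrow, if there is one, has mean $x_k+\theta$.

Along a heavy arrow $k\to k'$ we have $x_k=x_{k'}$, and the pair has mean difference $x_k+\theta-(x_{k'}+\theta)=0$. Along a light arrow we have $x_k=x_{k'}-2\theta$, and the mean difference is $x_k+\theta-(x_{k'}-\theta)=0$. Thus $\nu(f)=0$.

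For large $n$ we have $|x_k|\le\theta H/h$. The summands of $f_c$ have nonoverlapping supports, so its gradient is bounded by $C\theta/h$ and its Hessian by $C\theta/(hH)$, with $C$ depending only on $p$. It follows that

$$|\nabla f_c(u)-\nabla f_c(u')|\le\frac{2C\theta}h\min\Big\{1,\frac{|u-u'|}H\Big\}\le2Cc_0L\,|u-u'|^{\beta-1}.$$

For small $c_0$, therefore, $f\in\mathcal F(L)$.

The differences have the same distribution under $f$ as under the zero function, and $\theta$ does not depend on the matching. Every estimator has risk at least $\theta^2/4$ at one of the two. Since $\theta^2\asymp L^2n^{-1/\beta-2(\beta-1)/p}$, the result follows. ∎
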